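# Multitask Adaptive Control under Drift: Optimality for Every Honest Coalition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fleet of linear quadratic regulators whose models drift slowly with an unknown correlation structure. The nominal models may be unrelated, and any number of systems may be adversarial. We propose a decentralized scheme that uses neither clustering nor resilient aggregation. Each system forecasts its own model from the messages it receives, and spends on exploration half of what it loses to forecasting error. For every coalition of honest systems at once, a weighted root-mean-square regret is then asymptotically within a factor $\chi$ of that of the best centralized controller that knows the drift law and faces no adversary. The factor does not depend on the number of systems or adversaries, and it equals one for single-input systems with a drifting input gain. We also prove that no other power mean of the regrets admits such a guarantee with a bounded factor, and that $\chi$ must grow polynomially with the number of inputs.

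## 1 Introduction

An adaptive controller pays both for perturbing its plant and for not knowing it (Feldbaum, 1960). For one time-invariant linear quadratic regulator (LQR), the two costs balance at a regret of order $\sqrt{d_u^2d_xT}$ (Simchowitz and Foster, 2020). A fleet can share this expense, as Lee et al. (2024) showed for systems with a common model basis.

Fallah, Toso and Anderson (2025) replaced the common basis by clusters and admitted adversarial systems. Up to a clustering term, their regret bound has the form $\sqrt{T/m}+\lambda\sqrt T+\epsilon_{\rm het}^2T$. Here $m$ counts the honest members of a cluster, $\lambda$ measures the effect of the adversaries, and $\epsilon_{\rm het}$ is the heterogeneity. They need an honest majority in each cluster and an exploration level tuned to $m$. They ask whether the heterogeneity bias can be removed, and whether falsified cluster identities can be tolerated.

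Behind both questions is a broader one. *Can honest systems do as well as they would if they knew whom to trust and how they are related?* We answer it for drifting dynamics. Changing environments are the motivation for fleet adaptation given by Lee et al. (2024), although the analyses above concern fixed models. Under drift a system's own data become stale, so its peers never stop being useful.

Each system must decide how to use the others' data and how much to explore. The second decision is the harder one, because exploration is a public good. Systems that minimize their own regret ride free, and the speedup disappears (Section 5). Systems that minimize the total regret can be exploited by adversaries posing as peers in need. We show that a local rule avoids both failures.

**Theorem 1 (Informal).** *Let the models drift with variance of order $q$ per step, where $T^{-3/2}\ll q\ll1$. Suppose that every honest system spends one third of its regret on exploration, as in Algorithm 1. Then, against any number of adversaries, every set $\mathcal C$ of honest systems satisfies*

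$$
\underbrace{\|\texttt{Regret of }\mathcal C\|_2}_{\text{no trust, unknown drift law}}\ \le\ (\chi+o(1))\ \underbrace{\min\|\texttt{Regret of }\mathcal C\|_2}_{\text{centralized, known law, no adversary}} .
$$

*The norm is weighted by the sensitivities of the systems. For single-input systems with a drifting input gain, $\chi=1$. If $\|\cdot\|_2$ is replaced by $\|\cdot\|_p$ with $p\ne2$, no protocol has a factor bounded in the fleet size.*

The bound has no adversarial, heterogeneity or clustering term. Taking $\mathcal C$ to be a singleton compares each system with learning alone. Taking $\mathcal C$ to be a cluster, or a group sharing a representation, gives the speedup for that structure although no system is told about it.

### 1.1 Contributions

- **Every coalition.** One local exploration rule is competitive for all coalitions simultaneously, with $\chi=(d_u\kappa^2)^{1/3}$ for a condition number $\kappa$ (Theorem 4). This is our main result.
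- **Adversarial systems.** In every dimension, we determine to first order the regret vectors that a trusted centralized fleet can achieve. Given the matching exploration covariances, each of them remains achievable with an unknown drift law and any number of adversaries (Theorems 2 and 3).
- **Limits.** The quadratic mean is the only power mean for which Theorem 1 can hold. A polynomial dependence of $\chi$ on $d_u$ is necessary (Theorem 5).

The results are asymptotic in $T$ for a fixed fleet, and they do not cover exactly time-invariant models.

### 1.2 Related Work

Table 1 lists the closest results in adaptive control. In supervised learning, Toso et al. (2026) remove the heterogeneity bias under a shared representation and a small adversarial fraction, and Tian et al. (2026) study the limits of contaminated multitask learning. Exploration plays no role there. Sharp exploration constants for a scalar experiment appear in arXiv:2612.11287.

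Several of our ingredients have earlier sources. The directions invisible in closed loop were identified by Polderman (1986) and used by Simchowitz and Foster (2020). Bayesian information inequalities for LQR regret appear in Ziemann and Sandberg (2022). Le Ny et al. (2011) bound sensor scheduling for Kalman filters by a static design problem. Kozdoba et al. (2019) compete with a Kalman filter by regression on a finite past.

Guarantees for every subset of honest learners go back to Awerbuch and Kleinberg (2008) and Christiano (2016). Donahue and Kleinberg (2021) study coalition stability in federated estimation, and Barnea et al. (2026) study collaboration among strategic bandit learners. At rest, our rule makes each system indifferent, to first order, to a common rescaling of all exploration. Elliott and Golub (2019) showed that this property characterizes Lindahl outcomes, which lie in the core (Foley, 1970). The quadratic-mean inequality, its validity against adversaries that vary over time, and the uniqueness of the exponent two appear to be new.

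**Table 1.** Regret in adaptive LQR. The rows concern different models, so the rates are not directly comparable.

| Work | Dynamics | Assumed similarity | Adversaries | Regret |
|---|---|---|---|---|
| Simchowitz and Foster (2020) | fixed | single system | none | order $\sqrt T$ |
| Luo et al. (2022) | total variation $V_T$ | single system | none | order $V_T^{2/5}T^{3/5}$ |
| Lee et al. (2024) | fixed | shared basis | none | $\sqrt{T/M}$ if easily identifiable |
| Fallah et al. (2025) | fixed | separated clusters | minority | $\sqrt{T/m}+\lambda\sqrt T+\epsilon_{\rm het}^2T$ |
| **This paper** | drifting | none | any number | $(\chi+o(1))\times$ optimum, for every coalition |

### 1.3 Notation

Spaces of matrices carry the Frobenius inner product and norm. We write $\|v\|_H^2=\langle v,Hv\rangle$, $\|\cdot\|_*$ for the nuclear norm, and $\dagger$ for the pseudoinverse. Constants $C$ may depend on the fleet but not on $T$.

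We write $Y=\widetilde O(a)$ if $\|Y\|\le a\log^CT$ outside an event whose probability is smaller than every power of $1/T$. Such bounds are uniform over time indices and adversaries. The symbol $\mathrm{neg}$ denotes a term that is $\widetilde O$ of a fixed negative power of $T$. We ignore the rounding of block lengths.

## 2 Problem Setup

There are $M$ systems, and an unknown subset $\mathcal H$ of them is honest. System $i\in\mathcal H$ obeys

$$
x^{(i)}_{t+1}=\Theta^{(i)}_tz^{(i)}_t+w^{(i)}_t,\qquad z_t^{(i)}=\begin{bmatrix}x_t^{(i)}\\u_t^{(i)}\end{bmatrix}\in\mathbb R^{d_x+d_u},\qquad \Theta_t^{(i)}=[A_t^{(i)}\ \ B_t^{(i)}],
$$

with $x^{(i)}_0=0$ and independent noises $w_t^{(i)}\sim\mathcal N(0,I)$. We drop the index $i$ when it is clear.

**Drift.** The models start at arbitrary nominal values $\Theta_\star^{(i)}$ and follow

$$
\Theta^{(i)}_{t+1}-\Theta^{(i)}_\star=(1-\gamma)\big(\Theta^{(i)}_t-\Theta^{(i)}_\star\big)+\sqrt q\,\xi^{(i)}_t .
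$$

The innovations $\xi_t=(\xi_t^{(i)})_{i\in\mathcal H}$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the noise. Their $A$- and $B$-parts are denoted $\xi^A$ and $\xi^B$. The covariance $\Sigma$ describes how the systems are related. It is unknown and may be singular. Only $q>0$ and $\gamma\in[0,1)$ vary with $T$.

**Assumption 1 (Slow drift).** (a) For a fixed $\alpha>0$, we have $T^{\alpha}q^{-2/3}\le\min\{T,1/\gamma\}\le T^{-\alpha}q^{-1}$. (b) $\operatorname{Cov}(\xi^A\mid\xi^B)\succ0$.

Part (a) says that the models move much further than the tracking error while staying near their nominal values. It covers $q=T^{-a}$ for every $0<a<3/2$: take $\gamma=0$ if $a>1$, and $\gamma=q^{5/6}$ otherwise. For smaller $q$, the cost of drift no longer exceeds the $\sqrt T$ cost of learning the nominal model. Part (b) says that the drift of $A$ has a private component, however small. It is used only for lower bounds.

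### 2.1 Certainty-Equivalent Linear Quadratic Control

System $i$ has known cost matrices $Q_i,R_i\succ0$. For a stabilizable $\Theta$, let $P(\Theta)$ solve the Riccati equation, and set $H(\Theta)=R+B^\top PB$ and $K(\Theta)=-H^{-1}B^\top PA$.

**Assumption 2 (Coarse model).** System $i$ knows a compact convex set $\mathcal B_i$ of stabilizable models with $\Theta^{(i)}_\star$ in its interior. In some norm, all matrices $A+BK(\Theta')$ with $[A\ B],\Theta'\in\mathcal B_i$ are strict contractions.

Every small enough ball containing $\Theta_\star^{(i)}$ in its interior qualifies. The Gaussian drift can leave $\mathcal B_i$, with superpolynomially small probability, so we count regret until the exit time $\tau_i$:

$$
\mathcal R_T^{(i)}=\sum_{t<\min\{T,\tau_i\}}\big(x_t^\top Qx_t+u_t^\top Ru_t-\operatorname{tr}P(\Theta_t)\big),\qquad r_i=\frac{\mathbb E\,\mathcal R_T^{(i)}}{Tq^{1/3}} .
$$

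Let $P_i,K_i,H_i$ be the values at $\Theta_\star^{(i)}$. Define

$$
F_i=A^{(i)}_\star+B^{(i)}_\star K_i,\qquad X_i=F_iX_iF_i^\top+I,\qquad W_i=P_iF_iX_iF_i^\top P_i .
$$

A model error $[-bK_i\ \ b]$ is invisible under the gain $K_i$. Its cost per step is, to second order,

$$
\ell_i(b)=\operatorname{tr}\big(b^\top W_i\,b\,H_i^{-1}\big).
$$

Since $F_i=(I+B_\star R^{-1}B_\star^\top P_i)^{-1}A_\star$, we have $W_i\succ0$ whenever $A_\star^{(i)}$ is invertible.

### 2.2 Multitask Adaptive Control

A *coalition* is a nonempty set $\mathcal C\subseteq\mathcal H$. An *oracle policy* for $\mathcal C$ is any causal, possibly randomized, controller of all its members. It sees their states and inputs, knows $\Theta_\star,\Sigma,q,\gamma$, and receives nothing from outside $\mathcal C$.

A static problem describes what oracle policies can achieve. Restrict $\xi$ to $\mathcal C$, and let $\mathbb V=(\mathbb R^{d_x\times d_u})^{\mathcal C}$. The closed-loop drift is $\xi^F=(\xi^{A,i}+\xi^{B,i}K_i)_{i\in\mathcal C}$. The part of the drift that requires exploration has covariance

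$$
\Gamma=\operatorname{Cov}(\xi^B\mid\xi^F)\quad\text{on }\mathbb V .
$$

A *design* is a family $S=(S_i)_{i\in\mathcal C}$ of positive definite $d_u\times d_u$ matrices. It defines the operator $Db=(b_iS_i)_{i}$ on $\mathbb V$, and

$$
Z=(D^{1/2}\Gamma D^{1/2})^{1/2},\qquad \Pi=D^{-1/2}ZD^{-1/2}. \tag{1}
$$

Thus $\Pi$ is the unique positive semidefinite solution of the Kalman–Bucy equation $\Pi D\Pi=\Gamma$. With $b\sim\mathcal N(0,\Pi)$, put

$$
e_i(S)=\mathbb E\,\ell_i(b_i),\qquad \bar e_i(S)=\mathbb E\operatorname{tr}(b_i^\top b_iH_i^{-1}),\qquad J_i(S)=\underbrace{\operatorname{tr}(H_iS_i)}_{\text{exploration}}+\underbrace{e_i(S)}_{\text{tracking}} .
$$

We add a superscript $\mathcal C$ when the coalition needs to be named.

### 2.3 Adversarial Systems

Systems exchange messages, and a receiver knows the sender of each. Systems outside $\mathcal H$ may collude, stay silent, and send different messages to different receivers. They know all model parameters and the whole past, including the true matrices $\Theta_t^{(i)}$. They cannot foresee future noise, drift or exploration. An honest system knows only $T$, $q$, $M$, its costs and $\mathcal B_i$. As $\Sigma$ is unknown, $q$ is needed only up to a constant factor.

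> **Goal.** Find one protocol under which every coalition does as well as under its best oracle policy.

Set

$$
\varepsilon=q^{1/6},\qquad \rho=e^{-\sqrt{\log T}},\qquad h=\rho\,\varepsilon^{-4},\qquad n=\rho^{-2},\qquad N=\sqrt{T/h}.
$$

After a warm-up, time is divided into $N$ epochs, each made of $N$ blocks of $h$ steps. Blocks are numbered consecutively from 1. The vectors $g_t\sim\mathcal N(0,I)$ are independent, and $\operatorname{proj}$ is the projection onto $\mathcal B_i$.

**Algorithm 1: Certainty-equivalent control with the one-third rule (system $i$)**

1. For $\varepsilon^{-2}$ steps play $u_t=\hat K_0x_t+g_t$, where $\hat K_0\in K(\mathcal B_i)$. Let $\hat\Theta_0$ be the least-squares estimate. Let $\hat H,\hat W,\hat\ell$ be $H,W,\ell$ computed at $\operatorname{proj}\hat\Theta_0$. Set $c=1$.
2. **For** each epoch, set $S_i=(c/d_u)\hat H^{-1}$ and do steps 3 and 4.
3. **For** each block $k$ of the epoch:
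   - Obtain the forecast $\hat y_k$ from Algorithm 2.
   - Set $\tilde\Theta_k=\hat\Theta_{k-1}+\varepsilon[-\hat y_k\hat K_{k-1}\ \ \hat y_k]$ and $\hat K_k=K(\operatorname{proj}\tilde\Theta_k)$.
   - Play $u_t=\hat K_kx_t+\varepsilon S_i^{1/2}g_t$.
   - Compute the least-squares estimate $\hat\Theta_k=[\hat A_k\ \hat B_k]$ from this block alone.
   - Send $\mu_k^{(i)}=(\hat\Theta_k-\hat\Theta_{k-1})/\varepsilon$ to all systems. Let $y_k$ be its $B$-part.
4. Compute $\hat e=\frac1N\sum_k\hat\ell(\hat y_k-y_k)-\rho^{-1}\operatorname{tr}(\hat W)\operatorname{tr}(\hat H^{-1}S_i^{-1})$. Replace $c$ by $c+\rho(\hat e/2-c)$, clipped to $[1/\log T,\log T]$.

**Algorithm 2: Forecast for block $k$**

1. Treat every message that is missing or has norm above $1/\rho$ as zero. Stack $\mu^{(j)}_{k-l}$, for $j\le M$ and $1\le l\le n$, into a vector $\Psi_k$.
2. With $s$ ranging over the blocks of the current epoch, compute
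$$\sum_{s<k}\Big[\Psi_k^\top\Big(I+\sum_{s'\le k}\Psi_{s'}\Psi_{s'}^\top\Big)^{-1}\Psi_s\Big]\,y_s,$$
where $s'$ also ranges over the current epoch.
3. Return this matrix if its norm is at most $\rho^{-2}$, and zero otherwise.

Sending increments removes the nominal models from the messages. Regressing on the system's own labels gives a message weight only if it predicts well. Step 4 moves the exploration cost $c$ toward half of the measured tracking loss.

## 3 Error Bounds for Multitask System Identification

Assumptions 1 and 2 hold from now on. The two lemmas below apply to any rule that chooses $S_i$ at the start of each epoch with $\|S_i\|,\|S_i^{-1}\|\le C\log T$.

Write $\langle\cdot\rangle_k$ for the time average over block $k$, and define

$$
\bar\Theta_k=\langle\Theta_t\rangle_k,\qquad \nu_k=\varepsilon^{-2}\langle w_tg_t^\top\rangle_kS_i^{-1/2},\qquad b_k=\hat y_k+(\hat B_{k-1}-\bar B_k)/\varepsilon .
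$$

Thus $\varepsilon b_k$ is the error in the $B$-part of the model used in block $k$.

**Lemma 1 (Local estimates).** *We have $\hat\Theta_0=\Theta_\star+\widetilde O(\varepsilon)$. For all $k\ge1$, we have $\hat K_k=K_i+\mathrm{neg}$ and*

$$
\hat B_k=\bar B_k+\varepsilon(\nu_k+\mathrm{neg}),\qquad \hat A_k+\hat B_kK_i=\bar A_k+\bar B_kK_i+\widetilde O(\varepsilon\sqrt\rho).
$$

**Lemma 2 (Adversarial systems).** *Let $L_i=\frac1N\sum_k\ell_i(b_k)$ be the tracking loss of an honest system $i$ in an epoch. For every coalition $\mathcal C\ni i$, with $S$ the design its members use in that epoch,*

$$
L_i\le e_i^{\mathcal C}(S)+\widetilde O(\sqrt\rho),\qquad \hat e_i=L_i+\mathrm{neg}.
$$

**Discussion.** Each system tracks its model as well as the Kalman filter of any coalition containing it. It also measures its own loss without trusting any message, which lets it tune its exploration locally.

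## 4 Regret Analysis

We first identify the benchmark.

**Theorem 2 (Oracle policies).** *Suppose that oracle policies for $\mathcal C$ satisfy $\limsup r_i\le\bar r_i<\infty$ for all $i\in\mathcal C$, along some sequence $T\to\infty$. Then for every $\zeta>0$ there is a design $S$ with $J^{\mathcal C}_i(S)\le\bar r_i+\zeta$ for all $i\in\mathcal C$.*

**Theorem 3 (Prescribed exploration).** *Let the honest systems run Algorithm 1 with a fixed design $S$ in place of the one-third rule. Against any adversaries, $\limsup r_i\le J_i^{\mathcal H}(S)$ for every $i\in\mathcal H$.*

For weights $\omega_i>0$, let $\langle a,a'\rangle_\omega=\sum_{i\in\mathcal C}\omega_ia_ia'_i$ and define

$$
\mathrm{OPT}_\omega(\mathcal C)=\inf_S\|J^{\mathcal C}(S)\|_\omega .
$$

By Theorems 2 and 3, this is the infimum of $\liminf\|r\|_\omega$ over oracle policies for $\mathcal C$. The best design depends on $\Sigma$ and on the coalition. The one-third rule knows neither.

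**Theorem 4 (Every coalition).** *Let the honest systems run Algorithm 1, against any adversaries. Let $\mathcal C$ be any coalition, and let $\omega$ and $\kappa\geq 1$ satisfy*

$$
\omega_ie^{\mathcal C}_i(S)\le\bar e^{\mathcal C}_i(S)\le\kappa\,\omega_ie^{\mathcal C}_i(S)\qquad\text{for all }i\in\mathcal C\text{ and all designs }S. \tag{2}
$$

*Then*

$$
\limsup_{T\to\infty}\|(r_i)_{i\in\mathcal C}\|_\omega\le\chi\,\mathrm{OPT}_\omega(\mathcal C),\qquad \chi=(d_u\kappa^2)^{1/3}.
$$

When all $W_i\succ0$, condition (2) holds in each of the following cases.

1. It always holds with $\omega_i=1/\lambda_{\max}(W_i)$ and $\kappa$ the largest condition number of the $W_i$.
2. It always holds with equal weights and $\kappa=\max_i\lambda_{\max}(W_i)/\min_i\lambda_{\min}(W_i)$.
3. Suppose $d_u=1$ and each $B^{(i)}$ drifts along a fixed unit vector $v_i$, which may be unknown. Then $\Pi_{ii}\propto v_iv_i^\top$, so (2) holds with $\omega_i=1/(v_i^\top W_iv_i)$ and $\kappa=1$. Hence **$\chi=1$ for every coalition and every correlation structure**.
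4. Suppose $d_u=1$ and $\Gamma=\Gamma_1\otimes\Gamma_0$, as in a cluster with a common drift of $B$. Then $\Pi_{ii}\propto\Gamma_0^{1/2}$, and again $\chi=1$.

**Corollary 1 (Clusters and representations).** *Suppose a coalition of size $m$ has all $W_i\succ0$, and its covariance $\operatorname{Cov}(\xi^B)$ has rank at most $d_\theta\ge1$. Under Algorithm 1, the root mean square of its expected regrets is at most $(C_0+o(1))\,T(q\,d_\theta/m)^{1/3}$. The constant $C_0$ depends only on $d_u$ and on uniform bounds for $W_i^{\pm1}$, $H_i^{-1}$ and the individual drift variances.*

**Theorem 5 (Limits).** *Fix $p\in[1,\infty]$ and $m,d_u\ge1$, and let $\mathrm{OPT}_p(\mathcal C)=\inf_S\|J^{\mathcal C}(S)\|_p$. There is an honest fleet of $m+d_u$ systems, with identical nominal models and $W_i=1$, such that the following holds. If a protocol satisfies $\limsup\|(r_i)_{i\in\mathcal C}\|_p\le\chi\,\mathrm{OPT}_p(\mathcal C)$ for all coalitions, then*

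$$
\chi\ge\tfrac14\max\{\theta,1/\theta\}^{2/9},\qquad \theta=d_u^{1-1/p}m^{1/p-1/2}.
$$

*In particular, $\chi$ is unbounded in $m$ for every $p\ne2$, and $\chi\ge d_u^{1/9}/4$ for $p=2$.*

**Discussion.** Theorem 5 allows a trusted server that knows $\Sigma$. It also applies if the guarantee is required only for the unknown set $\mathcal H$. Indeed, adversaries can simulate the remaining systems by drawing their drift from its conditional law given the honest drift. So not knowing whom to trust costs an unbounded factor in average regret and in worst-system regret. In case 3 above, it costs nothing in the quadratic mean.

### 4.1 Proof Idea

Take $d_u=\kappa=1$, and write $c,e$ for the vectors of exploration and tracking costs of a coalition. The quantity $\langle c,e\rangle_\omega$ equals $\operatorname{tr}Z$, which is a nuclear norm. For any other design, with costs $c',e'$, the Cauchy–Schwarz inequality gives

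$$
\langle c,e\rangle_\omega^2\le\langle c,e'\rangle_\omega\langle c',e'\rangle_\omega\le\tfrac4{27}\|c\|_\omega\|c'+e'\|_\omega^3 .
$$

Outsiders can only lower the tracking losses, so at rest the rule gives $2c\le e$ and regret $3c$. The display then yields $3\|c\|_\omega\le\|c'+e'\|_\omega$. Adversaries can keep the rule from ever coming to rest, and we handle this with $\|c\|_\omega^2$ as a potential.

## 5 Worked Examples

Take $m$ scalar systems with a common nominal model, and suppose $\Gamma^{1/2}$ has constant diagonal. Equal budgets $c$ give $e_i=W\operatorname{tr}(\Gamma^{1/2})/(m\sqrt{Hc})$. By Lemma 5 below, the budget with $e_i=2c$ is optimal. The optimal root-mean-square regret is therefore

$$
(3+o(1))\Big(\frac{W^2}{4H}\Big)^{1/3}\Big(\frac{\operatorname{tr}\Gamma^{1/2}}m\Big)^{2/3}Tq^{1/3}.
$$

Algorithm 1 does at least this well against any adversaries. For $m=100$ and pairwise correlation $0.99$, this is about $34\%$ of the regret under independent drifts.

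For comparison, take $\Gamma=\mathbf 1\mathbf 1^\top$ and normalize so that $J_i=c_i+(\sum_jc_j)^{-1/2}$. If each system picks $c_i$ to minimize its own $J_i$, then $\sum_jc_j=2^{-2/3}$ and $J_i\ge2^{1/3}$ for every $m$. The one-third rule gives $J_i=3(4m)^{-1/3}$.

## 6 Future Work

For $\kappa=1$, the best factor lies between order $d_u^{1/9}$ and $d_u^{1/3}$, and we have not determined it. Our error terms vanish slowly, so useful finite-time bounds would need a finer analysis. It also remains to treat non-Gaussian drift, and drift of constant amplitude, under which $H_i$, $W_i$ and $\Gamma$ vary along the path.

## References

- B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *J. Comput. Syst. Sci.*, 2008.
- I. Barnea, O. Schlisselberg and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
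- P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
- K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021.
- M. Elliott and B. Golub. A network approach to public goods. *J. Political Economy*, 2019.
- K. Fallah, L. F. Toso and J. Anderson. Adversarially robust multitask adaptive control. arXiv:2511.05444, 2025.
- A. A. Feldbaum. Dual control theory I. *Automation and Remote Control*, 1960.
- D. K. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 1970.
- *Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps.* arXiv:2612.11287, 2026.
- M. Kozdoba, J. Marecek, T. Tchrakian and S. Mannor. On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters. *AAAI*, 2019.
- J. Le Ny, E. Feron and M. Dahleh. Scheduling continuous-time Kalman filters. *IEEE Trans. Automat. Control*, 2011.
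- B. D. Lee, L. F. Toso, T. T. Zhang, J. Anderson and N. Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781, 2024.
- Y. Luo, V. Gupta and M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.
- J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.
- L. F. Toso, J. Anderson, R. Pinot and N. Gupta. Byzantine-robust federated representation learning. arXiv:2609.36660, 2026.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

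# Appendix

## A Appendix Roadmap

Appendix B collects standard tools, and Appendix C expresses regret through the control error. Appendix D proves Lemmas 1 and 2. Appendix E proves the results of Section 4.

## B Auxiliary Results

**Scales.** Let $\sigma^2=q\min\{T,1/\gamma\}$. Assumption 1(a) gives

$$
\varepsilon\le T^{-\alpha},\qquad \sigma^2\le T^{-\alpha},\qquad \max\{\gamma,1/T\}\le\varepsilon^4T^{-\alpha},\qquad \gamma\sigma^2\le q .
$$

In particular, $\sqrt T=o(T\varepsilon^2)$ and $N\ge T^{\alpha/2}$. Every positive power of $\rho$ dominates logarithmic factors, while $\rho^{-C}\cdot\mathrm{neg}=\mathrm{neg}$.

The Gaussian variables $\Theta_t-\Theta_\star$ and $\Theta_t-\Theta_s$ have variances $O(\sigma^2)$ and $O(q|t-s|)$. Let $\mathcal E$ be the event that, for all $s,t\le T$ and all honest systems,

$$
\|\Theta_t-\Theta_\star\|\le\sigma\log T,\qquad \|\Theta_t-\Theta_s\|\le\sqrt{q|t-s|}\,\log T .
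$$

Its complement has superpolynomially small probability.

**Concentration.** Consider a sum of $N'\le T$ terms. Suppose each is a predictable $\widetilde O(1)$ coefficient times a centered polynomial, of bounded degree and variance, in fresh Gaussian variables. Then the sum is $\widetilde O(\sqrt{N'})$, by stopping, truncation and Azuma's inequality. The variables $w_t,g_t$ remain fresh after conditioning on the entire drift path.

**Riccati maps.** The maps $P,K,H$ are smooth on the open set of stabilizable models. We extend them from $\mathcal B_i$ to smooth compactly supported functions.

Along $\Theta_\star+s[-bK_i\ \ b]$, the gain $K_i$ has constant value matrix $P_i$. Hence $P\preceq P_i$ near $s=0$, with equality at $s=0$, and so $\dot P=0$ there. Differentiating $RK+B^\top P(A+BK)=0$ gives

$$
\dot K=-H_i^{-1}b^\top P_iF_i,\qquad \|H_i^{1/2}\dot KX_i^{1/2}\|^2=\ell_i(b). \tag{3}
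$$

**Lemma 3 (Vovk–Azoury–Warmuth forecaster; Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).** *Let $\Psi_k\in\mathbb R^d$ and $y_k\in\mathbb R$ be arbitrary, with $\|\Psi_k\|\le\Psi_{\max}$ and $|y_k|\le Y$. The forecasts $y_k'$ in step 2 of Algorithm 2 satisfy, for every $v\in\mathbb R^d$,*

$$
\sum_{k\le N}(y_k'-y_k)^2\le\sum_{k\le N}(v^\top\Psi_k-y_k)^2+\|v\|^2+dY^2\log(1+N\Psi_{\max}^2/d).
$$

The forecasts are linear in the labels. The lemma therefore applies to every linear functional of matrix labels.

## C Regret Decomposition

Fix an honest system. Let $\delta_t=u_t-K(\Theta_t)x_t$ and $\mathbf 1_t=\mathbf 1\{t<\tau_i\}$. Choose a Lipschitz function $\varphi$ with values in $[0,1]$, equal to one near $\Theta_\star$ and zero outside $\mathcal B_i$. Put

$$
\phi_t=\min\{1,(T-t)/\sqrt T\}\cdot\min_{s\le t}\varphi(\Theta_s).
$$

**Lemma 4.** *If $\sum_{t<T}\mathbb E\mathbf 1_t\|z_t\|^2=O(T)$, then*

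$$
\mathbb E\mathcal R_T\ge\sum_{t<T}\mathbb E\,\phi_t\|\delta_t\|_{H(\Theta_t)}^2-o(T\varepsilon^2).
$$

*If $\sup_t\mathbb E\mathbf 1_t\|z_t\|^4=O(1)$, the two sides differ by $o(T\varepsilon^2)$.*

*Proof.* We have $\phi_t\le\mathbf 1_t$, and $\phi_t=1$ on $\mathcal E$ for $t\le T-\sqrt T$. The regret terms are bounded below. So replacing their weights $\mathbf 1_t$ by $\phi_t$ increases the expected sum by at most $O(\sqrt T)$. Under the fourth-moment bound, the change is $O(\sqrt T)$ in both directions.

Write $P_t=P(\Theta_t)$. For $t<\tau_i$, the Bellman equation says that the regret term equals

$$
\|\delta_t\|^2_{H(\Theta_t)}+x_t^\top P_tx_t-\mathbb E[x_{t+1}^\top P_tx_{t+1}\mid\text{past},\Theta_t,u_t].
$$

Multiply by $\phi_t$, take expectations and sum. Since $x_0=0$ and $\phi_T=0$, the last two terms leave

$$
\sum_t\mathbb E\,x_{t+1}^\top(\phi_{t+1}P_{t+1}-\phi_tP_t)x_{t+1}.
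$$

The matrix here has norm at most $C\mathbf 1_t(\sqrt q\|\xi_t\|+\gamma+T^{-1/2})$, and $\xi_t$ is independent of $(x_{t+1},\mathbf 1_t)$. The sum is therefore $O(T\varepsilon^3+\sqrt T)=o(T\varepsilon^2)$. ∎

## D Multitask System Identification

### D.1 Proof of Lemma 1

All gains used lie in $K(\mathcal B_i)$. Assumption 2 therefore gives $z_t=\widetilde O(1)$ and $\sup_t\mathbb E\mathbf 1_t\|z_t\|^4=O(1)$, whatever messages arrive.

Within block $k$, the vector $(x_t,g_t)$ is a fixed invertible linear image of $z_t$. By concentration,

$$
\langle gg^\top\rangle_k=I+\widetilde O(h^{-1/2}),\qquad \langle xg^\top\rangle_k=\widetilde O(h^{-1/2}),\qquad \langle xx^\top\rangle_k\succeq I/2 .
$$

For the last bound, expand $x_{t+1}=\Theta_tz_t+w_t$. The cross terms average to $\widetilde O(h^{-1/2})$.

Write $x_{t+1}=\bar\Theta_kz_t+\tilde w_t$, where $\tilde w_t=w_t+(\Theta_t-\bar\Theta_k)z_t$. Since $\sqrt{qh}=\varepsilon\sqrt\rho$ and $h^{-1/2}=\varepsilon^2/\sqrt\rho$,

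$$
\langle\tilde wx^\top\rangle_k=\widetilde O(\varepsilon\sqrt\rho),\qquad \langle\tilde wg^\top\rangle_k=\langle wg^\top\rangle_k+\widetilde O(\varepsilon h^{-1/2}).
$$

For the second estimate, condition on the drift path. Then $(\Theta_t-\bar\Theta_k)z_tg_t^\top$ has conditional mean $\varepsilon(B_t-\bar B_k)S_i^{1/2}$, and these means sum to zero.

In the coordinates $(x,g)$, the least-squares errors are

$$
E_1=\hat A_k-\bar A_k+(\hat B_k-\bar B_k)\hat K_k,\qquad E_2=\varepsilon(\hat B_k-\bar B_k)S_i^{1/2}.
$$

The Gram matrix is at least $I/3$, so $E_1=\widetilde O(\varepsilon\sqrt\rho)$. The normal equation $E_1\langle xg^\top\rangle_k+E_2\langle gg^\top\rangle_k=\langle\tilde wg^\top\rangle_k$ then gives $E_2=\langle wg^\top\rangle_k+\widetilde O(\varepsilon h^{-1/2})$. This is the claim for $\hat B_k$.

In the warm-up the same Gram bound holds. The noise correlations are $\widetilde O(\varepsilon)$ and the drift is $\widetilde O(\varepsilon^2)$, which gives the claim for $\hat\Theta_0$.

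Now $\nu_k=\widetilde O(\rho^{-1/2})$, so honest messages are $\widetilde O(\rho^{-1/2})$ and are never discarded. As $\|\hat y_k\|\le\rho^{-2}$, we get $\tilde\Theta_k=\Theta_t+\widetilde O(\varepsilon\rho^{-2})$ throughout block $k$. The projection is thus inactive, and $\hat K_k=K_i+\mathrm{neg}$. Replacing $\hat K_k$ by $K_i$ in $E_1$ proves the last claim. ∎

### D.2 Proof of Lemma 2

Condition on the past at the start of the epoch, which fixes $S$ and the operators in (1).

**A comparison filter.** Over $\mathcal C$, write $\mathbb E[\xi^B\mid\xi^F]=G\xi^F$. Define the linear map

$$
\mathcal L\Theta=(B^{(j)})_j-G\,(A^{(j)}+B^{(j)}K_j)_j .
$$

Then $\mathcal L\xi_t$ has covariance $\Gamma$. Let $\Xi_k=\varepsilon^2\sum_{t\in\text{block }k}\mathcal L\xi_t$, and stack the members' $\nu_k$ and $\mu_k$. Within the epoch, the variables $\Xi_k$ and $\nu_k$ are independent and centered, with covariances $\rho\Gamma$ and $D^{-1}/\rho$.

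Let $t_k$ be the first time after block $k$, and $\nu_k'=\mathcal L(\hat\Theta_k-\Theta_{t_k})/\varepsilon$. By Lemma 1,

$$
\nu_k'=\nu_k+\widetilde O(\sqrt\rho),\qquad \mathcal L\mu_k=\Xi_k+\nu_k'-\nu_{k-1}'+\mathrm{neg}.
$$

The last term is due to mean reversion, and has size $\widetilde O(\gamma h\sigma/\varepsilon)=\widetilde O(T^{-\alpha/2})$. Define

$$
\Phi=D^{-1/2}\big(I-\rho(Z+\sqrt\rho\,I)\big)D^{1/2},\qquad y_k^\circ=-\sum_{l=1}^n\Phi^l\mathcal L\mu_{k-l},\qquad b_k^\circ=y_k^\circ+\frac{\hat B_{k-1}-\bar B_k}\varepsilon .
$$

The forecast $y_k^\circ$ is a fixed linear function of $\Psi_k$, with zero weight on senders outside $\mathcal C$.

Diagonalizing $Z$ gives $\sum_l\|\Phi^{l-1}-\Phi^l\|=\widetilde O(1)$ and $\Phi^n=\widetilde O(e^{-1/\sqrt\rho})=\mathrm{neg}$. After the first $n+1$ blocks of the epoch, summation by parts therefore yields

$$
b_k^\circ=b_k^*+\widetilde O(\sqrt\rho),\qquad b_k^*=\sum_{l=1}^n\big[(\Phi^{l-1}-\Phi^l)\nu_{k-l}-\Phi^l\Xi_{k-l}\big].
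$$

The covariance of $D^{1/2}b_k^*$ is diagonal in an eigenbasis of $Z$. For an eigenvalue $\lambda$, with $\lambda'=\lambda+\sqrt\rho$, its entry is at most

$$
\frac{\rho\lambda'^2+\rho\lambda^2}{1-(1-\rho\lambda')^2}\le\frac{\lambda'}{1-\rho\lambda'/2}=\lambda+\widetilde O(\sqrt\rho).
$$

From here on, take the $i$-th components of $y^\circ,b^\circ,b^*$. We have shown that $\mathbb E\ell_i(b_k^*)\le e_i(S)+\widetilde O(\sqrt\rho)$.

The $b_k^*$ in each residue class modulo $n$ are independent, so the epoch average of $\ell_i(b_k^*)$ is within $\mathrm{neg}$ of its mean. The first $n+1$ blocks contribute $\widetilde O(\rho^{-C}/N)=\mathrm{neg}$. Since $e_i(S)=\widetilde O(1)$, Minkowski's inequality gives

$$
\frac1N\sum_k\ell_i(b_k^\circ)\le e_i(S)+\widetilde O(\sqrt\rho). \tag{4}
$$

**The online forecast.** The additive terms in Lemma 3 are at most $\rho^{-C}$. Apply the lemma first to each entry with $v=0$. The untruncated forecasts then have total squared norm $\widetilde O(N/\rho)$. So at most $\widetilde O(N\rho^3)$ of them are set to zero, and each of those has loss $\widetilde O(1/\rho)$.

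Next write $\ell_i$ as a sum of squared linear functionals, and compare with $y^\circ$. This gives

$$
\frac1N\sum_k\ell_i(\hat y_k-y_k)\le\frac1N\sum_k\ell_i(y_k^\circ-y_k)+\widetilde O(\rho^2). \tag{5}
$$

**Removing the label noise.** Lemma 1 gives $\hat y_k-y_k=b_k-\nu_k+\mathrm{neg}$. Given the drift path and the past before block $k$, the matrix $b_k$ is known and $\nu_k$ is centered. The cross terms concentrate, so

$$
\frac1N\sum_k\ell_i(\hat y_k-y_k)=L_i+\frac1N\sum_k\ell_i(\nu_k)+\mathrm{neg}. \tag{6}
$$

The same identity holds for $y^\circ$ and $b^\circ$. Subtracting the two and using (4) and (5) proves the first claim.

Finally, $\frac1N\sum_k\ell_i(\nu_k)=\rho^{-1}\operatorname{tr}(W_i)\operatorname{tr}(H_i^{-1}S_i^{-1})+\mathrm{neg}$. The matrices $\hat H,\hat W$ are accurate to $\widetilde O(\varepsilon)$, so (6) proves the second claim. ∎

## E Regret Analysis

### E.1 Oracle Policies: Proof of Theorem 2

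The hypothesis and $Q,R\succ0$ give $\sum_t\mathbb E\mathbf 1_t\|z_t\|^2=O(T)$. By Lemma 4, every member satisfies

$$
\mathbb E\,\mathbf 1_{\mathcal E}\sum_{t<T-\sqrt T}\|\delta_t\|_{H_i}^2\le(\bar r_i+o(1))\,T\varepsilon^2 . \tag{7}
$$

In this proof only, let $h=\varepsilon^{-3}$. Use the blocks $I_k=\{(k-1)h,\dots,kh-1\}$ with $kh\le T-\sqrt T$. Let $\mathcal F_k$ be generated by the policy's random seed and the members' states up to time $kh$. For each member, put

$$
\hat K_k=\mathbb E[K(\Theta_{kh})\mid\mathcal F_k],\qquad \eta_t=u_t-\hat K_kx_t\quad(t\in I_k).
$$

**Step 1: Most blocks are regular.** Call block $k$ *regular* if every member has $\|\langle xx^\top\rangle_k-X_i\|\le1/\log T$ and $\sum_{I_k}\|u_t\|^2\le T^2$. This event lies in $\mathcal F_k$.

Let $x^\circ_{t+1}=F_ix_t^\circ+w_t$ with $x_0^\circ=0$. Its block covariances are $X_i+\widetilde O(h^{-1/2})$. On $\mathcal E$,

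$$
x_{t+1}=(A_t+B_tK(\Theta_t))x_t+B_t\delta_t+w_t,
$$

and the transition matrices are contractions within $C\sigma\log T$ of $F_i$. Hence $x_t=x_t^\circ+\widetilde O(\sigma)+x_t'$, where $\sum_t\|x_t'\|^2\le C\sum_t\|\delta_t\|^2$.

A block is therefore regular if $\langle\|x'\|^2+\|\delta\|^2\rangle_k\le\log^{-3}T$ for all members. By (7), the expected fraction of irregular blocks is $O(\varepsilon^2\log^3T)$.

**Step 2: Exploration and tracking.** Keep only the regular blocks in (7), and replace $K(\Theta_t)$ by $K(\Theta_{kh})$ on $I_k$. The perturbation of $\delta$ has total squared norm $O(Tqh\log^2T)=o(T\varepsilon^2)$. The summands are now polynomially bounded, so we may drop $\mathbf 1_{\mathcal E}$.

Split $u_t-K(\Theta_{kh})x_t=\eta_t+(\hat K_k-K(\Theta_{kh}))x_t$. The cross term has mean zero given $\mathcal F_k$. Define

$$
\bar S_i=\frac1{T\varepsilon^2}\,\mathbb E\sum_{k\text{ regular}}\sum_{t\in I_k}\eta_t\eta_t^\top,\qquad
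V_i=\frac h{T\varepsilon^2}\,\mathbb E\sum_{k\text{ regular}}\big\|H_i^{1/2}(\hat K_k-K(\Theta_{kh}))X_i^{1/2}\big\|^2 .
$$

We obtain

$$
\operatorname{tr}(H_i\bar S_i)+V_i\le\bar r_i+o(1). \tag{8}
$$

Pass to a subsequence on which $\bar S_i\to S_i^0$ for all $i$. Fix $\zeta'>0$, and take the design $S_i=S_i^0+\zeta'I$. It suffices to prove $\liminf V_i\ge e_i(S)-d_xd_u\zeta'$.

**Step 3: The posterior gain moves slowly.** In $L^2$, the difference $\hat K_k-K_i$ has norm $O(\sigma)$. By Taylor's formula, $\mathbb E[\hat K_k-\hat K_{k-1}\mid\mathcal F_{k-1}]$ has norm $O(\gamma h\sigma+qh)$. Expand $\|\hat K_k-K_i\|^2-\|\hat K_{k-1}-K_i\|^2$ and sum over $k$. Each cross term has expectation $O(\gamma\sigma^2h+qh)=O(qh)$, so

$$
\sum_k\mathbb E\|\hat K_k-\hat K_{k-1}\|^2\le CqT . \tag{9}
$$

Let $\tilde K_t$ be the linear interpolation with $\tilde K_{kh}=\hat K_k$.

**Step 4: An information inequality.** Let $\Sigma$ now denote the drift covariance of the coalition. Given $\mathcal F_k$, the innovations $\xi_0,\dots,\xi_{kh-1}$ are Gaussian, because the log-likelihood $-\frac12\sum\|x_{t+1}-\Theta_tz_t\|^2$ is quadratic in them.

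Consider a perturbation $(v_t)_{t\le kh}$ of the model path, with $v_0=0$ and all $v_{t+1}-(1-\gamma)v_t$ in the range of $\Sigma$. The posterior precision in this direction is

$$
\mathcal Q(v)=q^{-1}\sum_{t<kh}\|v_{t+1}-(1-\gamma)v_t\|_{\Sigma^\dagger}^2+\sum_{t<kh}\sum_{j\in\mathcal C}\|v_t^{(j)}z_t^{(j)}\|^2 .
$$

Let $\psi$ be smooth with bounded derivative $\psi'$. The posterior score for a shift in the direction $v$ has variance $\mathcal Q(v)$. By integration by parts, its covariance with $\psi(\Theta_{kh})$ is the posterior mean of $\psi'(\Theta_{kh})v_{kh}$. Their difference has nonnegative variance, so

$$
\operatorname{Var}(\psi(\Theta_{kh})\mid\mathcal F_k)\ge2\,\mathbb E[\psi'(\Theta_{kh})v_{kh}\mid\mathcal F_k]-\mathcal Q(v). \tag{10}
$$

This holds for every $\mathcal F_k$-measurable $v$.

**Step 5: Choice of the perturbation.** Let $\psi$ be one entry of $H_i^{1/2}K(\Theta^{(i)})X_i^{1/2}$. Define $a\in\mathbb V$ by $\langle a,b\rangle=\psi'(\Theta_\star)[-b_iK_i\ \ b_i]$. By (3), the numbers $\langle a,\Pi a\rangle$ sum over the entries to $e_i(S)$.

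The curve $\beta(s)=D^{-1/2}e^{-sZ}ZD^{-1/2}a$ lies in the range of $\Gamma$, decays exponentially, and starts at $\Pi a$. Both $\int_0^\infty\|\beta'\|_{\Gamma^\dagger}^2$ and $\int_0^\infty\|\beta\|_D^2$ equal $\frac12\langle a,\Pi a\rangle$. After multiplying by a smooth cutoff, we may assume that $\beta$ vanishes beyond a constant $s_0$ and that

$$
2\langle a,\beta(0)\rangle-\int\|\beta'\|_{\Gamma^\dagger}^2-\int\|\beta\|_D^2\ge\langle a,\Pi a\rangle-\zeta'. \tag{11}
$$

Let $n_0=s_0/(h\varepsilon^4)=s_0/\varepsilon$. For $k\ge n_0$, let $\mathcal W_k$ be the event that the $n_0$ blocks ending with $k$ are all regular. Since $n_0\varepsilon^2\log^3T\to0$, Step 1 gives $\frac hT\sum_k\mathbb P(\mathcal W_k)\to1$. On $\mathcal W_k$, apply (10) with

$$
b_t=\varepsilon^2\beta(\varepsilon^4(kh-t)),\qquad v_t^{(j)}=\big[-b_t^{(j)}\tilde K_t^{(j)}\ \ \ b_t^{(j)}\big].
$$

We evaluate the three resulting terms under the average $\frac h{T\varepsilon^2}\sum_k\mathbb E\,\mathbf 1_{\mathcal W_k}(\cdot)$.

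*Linear term.* Both $\Theta_{kh}-\Theta_\star$ and $\hat K_k-K_i$ are $O(\sigma)$ in $L^2$. This term therefore tends to $2\langle a,\beta(0)\rangle$.

*Prior term.* By Assumption 1(b), the range of $\Sigma$ consists of all perturbations whose $B$-part lies in the range of $\operatorname{Cov}(\xi^B)$. That range contains the range of $\Gamma$, so $v$ is admissible.

With $\dot b=b_{t+1}-b_t$, the vector $v_{t+1}-(1-\gamma)v_t$ equals $([-\dot b^{(j)}K_j\ \ \dot b^{(j)}])_j$ plus a remainder. In the independent coordinates $(\xi^F,\xi^B-\mathbb E[\xi^B\mid\xi^F])$, the main part is $(0,\dot b)$. Its squared $\Sigma^\dagger$-norm is thus $\|\dot b\|_{\Gamma^\dagger}^2$. The remainder has norm at most

$$
C\varepsilon^6\sum_j\Big(\|\tilde K^{(j)}_{t+1}-K_j\|+\varepsilon^{-4}\|\tilde K^{(j)}_{t+1}-\tilde K^{(j)}_t\|+\gamma\varepsilon^{-4}\Big).
$$

By (9), the time-averaged mean square of the sum is $O(\sigma^2+\varepsilon^{-8}q/h+T^{-2\alpha})$. This is $o(1)$, since $\varepsilon^{-8}q/h=\varepsilon$. Each time lies in at most $n_0$ windows, so the prior term tends to $\int\|\beta'\|^2_{\Gamma^\dagger}$.

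*Data term.* For $t\in I_{k'}$ and each member,

$$
v_tz_t=b_t\big(\eta_t+(\hat K_{k'}-\tilde K_t)x_t\big).
$$

By (9), the vectors $(\hat K_{k'}-\tilde K_t)x_t$ have expected total squared norm $O(qTh)=o(T\varepsilon^2)$ over regular blocks. For fixed $t$, a Riemann sum of mesh $h\varepsilon^4$ gives

$$
h\sum_{k:\,kh>t}b_t^{(j)\top}b_t^{(j)}\preceq\int\beta_j^\top\beta_j+o(1)I .
$$

The data term is therefore at most $\sum_j\operatorname{tr}\big(\bar S_j\int\beta_j^\top\beta_j\big)+o(1)\le\int\|\beta\|_D^2+o(1)$.

Combine the three estimates with (11), and sum over the $d_xd_u$ entries. This gives $\liminf V_i\ge e_i(S)-d_xd_u\zeta'$. By (8), $J_i(S)\le\bar r_i+\zeta'(d_xd_u+\operatorname{tr}H_i)$ for all $i\in\mathcal C$. ∎

### E.2 Prescribed Exploration: Proof of Theorem 3

The warm-up contributes $\widetilde O(\varepsilon^{-2})$ to $\sum_t\|\delta_t\|^2$, and the first block contributes $\widetilde O(h\varepsilon^2)$. Both are $o(T\varepsilon^2)$. In block $k\ge2$, Lemma 1 gives

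$$
\tilde\Theta_k-\Theta_t=\varepsilon[-b_kK_i\ \ b_k]+\widetilde O(\varepsilon\sqrt\rho).
$$

Since $b_k=\widetilde O(\rho^{-2})$ and $\Theta_t=\Theta_\star+\mathrm{neg}$, Taylor's formula and (3) yield

$$
\delta_t/\varepsilon=S_i^{1/2}g_t-H_i^{-1}b_k^\top P_iF_ix_t+\widetilde O(\sqrt\rho).
$$

Also $x_{t+1}=F_ix_t+w_t+\mathrm{neg}$. So $\langle xx^\top\rangle_k$ solves the Lyapunov equation of $X_i$ up to $\mathrm{neg}$, and equals $X_i+\mathrm{neg}$. The first two terms of $\delta_t/\varepsilon$ together have average squared $H_i$-norm $\operatorname{tr}(H_iS_i)+\ell_i(b_k)+\mathrm{neg}$ over the block.

Sum over blocks using Minkowski's inequality, noting that $L_i=\widetilde O(1)$. The exceptional events are negligible by the fourth-moment bound. Lemma 4 then gives

$$
r_i=\mathbb E\,\frac1N\sum_{\text{epochs}}\big(\operatorname{tr}(H_iS_i)+L_i\big)+o(1). \tag{12}
$$

This holds for every rule allowed in Section 3. For a fixed design, Lemma 2 with $\mathcal C=\mathcal H$ completes the proof. ∎

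### E.3 Every Coalition: Proof of Theorem 4

For positive budgets $c=(c_i)_{i\in\mathcal C}$, let $S(c)=((c_i/d_u)H_i^{-1})_i$. Put $c_\star=\chi\,\mathrm{OPT}_\omega(\mathcal C)/3$.

**Lemma 5.** *Under (2), every $c$ satisfies $\langle c,e(S(c))\rangle_\omega\le2\,\|c\|_\omega^{1/2}c_\star^{3/2}$.*

*Proof.* Let $D,\Pi,e$ belong to $S(c)$. Let $D',\Pi',e'$ belong to an arbitrary design $S'$, and put $c_i'=\operatorname{tr}(H_iS_i')$. Since $\Gamma=\Pi'D'\Pi'$,

$$
\operatorname{tr}(D\Pi)=\operatorname{tr}(D^{1/2}\Gamma D^{1/2})^{1/2}=\big\|D^{1/2}\Pi'^{1/2}\cdot\Pi'^{1/2}D'^{1/2}\big\|_*\le\sqrt{\operatorname{tr}(D\Pi')\operatorname{tr}(D'\Pi')} .
$$

Condition (2) and the bound $S_i'\preceq c_i'H_i^{-1}$ give

$$
\operatorname{tr}(D\Pi)\ge\frac{\langle c,e\rangle_\omega}{d_u},\qquad \operatorname{tr}(D\Pi')\le\frac{\kappa\langle c,e'\rangle_\omega}{d_u},\qquad \operatorname{tr}(D'\Pi')\le\kappa\langle c',e'\rangle_\omega .
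$$

Let $y=\|e'\|_\omega$ and $Y=\|J(S')\|_\omega$. Since $c'=J(S')-e'$, we have $\langle c',e'\rangle_\omega\le y(Y-y)$. Hence

$$
\langle c,e\rangle_\omega^2\le d_u\kappa^2\|c\|_\omega\,y^2(Y-y)\le\tfrac4{27}\chi^3\|c\|_\omega Y^3 .
$$

Take the infimum over $S'$. ∎

We now prove the theorem, working on the event of Lemma 2. Index the epochs by $s$, and let $c_s=(c_{i,s})_{i\in\mathcal C}$. The design used is within $\widetilde O(\varepsilon)$ of $S(c_s)$, and the matrix square root is $\frac12$-Hölder. Lemma 2 therefore gives

$$
\hat e_{i,s}=L_{i,s}+\mathrm{neg}\le e_i(S(c_s))+\widetilde O(\sqrt\rho). \tag{13}
$$

**Regret is at most three times the budget.** Applied to the coalition $\{i\}$, (13) gives $\hat e_{i,s}\le Cc_{i,s}^{-1/2}+o(1)\le C\sqrt{\log T}$. The upper clipping is thus never active, and

$$
c_{i,s+1}\ge c_{i,s}+\rho(\hat e_{i,s}/2-c_{i,s}).
$$

Let $\bar c=\frac1N\sum_sc_s$. Summing over $s$ gives $\frac1N\sum_s\hat e_{i,s}\le2\bar c_i+2\log T/(\rho N)$. By (12),

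$$
-o(1)\le r_i\le3\,\mathbb E\bar c_i+o(1). \tag{14}
$$

**The budgets are small.** Let $c_{\min}=1/\log T$ and $U_s=\sum_{i\in\mathcal C}\omega_i(c_{i,s}-c_{\min})^2$. Clipping does not increase $U$, so

$$
U_{s+1}-U_s\le\rho\sum_i\omega_i(c_{i,s}-c_{\min})(\hat e_{i,s}-2c_{i,s})+\widetilde O(\rho^2).
$$

Use $0\le c_{i,s}-c_{\min}\le c_{i,s}$, then (13), then Lemma 5. This gives

$$
\frac{U_{s+1}-U_s}{2\rho}\le\|c_s\|_\omega^{1/2}c_\star^{3/2}-\|c_s\|_\omega^2+Cc_{\min}\|c_s\|_\omega+\widetilde O(\sqrt\rho).
$$

Average over $s$, and let $y^2=\frac1N\sum_s\|c_s\|_\omega^2$. We have $U_1=O(1)$, $U\ge0$ and $\rho N\to\infty$. Jensen's inequality yields

$$
y^2\le y^{1/2}c_\star^{3/2}+o(1)(1+y).
$$

Hence $\|\bar c\|_\omega\le y\le c_\star+o(1)$. On the exceptional event the budgets are at most $\log T$, which contributes $o(1)$ in expectation. By (14), $\limsup\|r\|_\omega\le3c_\star=\chi\,\mathrm{OPT}_\omega(\mathcal C)$. ∎

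### E.4 Clusters and Representations: Proof of Corollary 1

Let $Z$ belong to the design $S(\mathbf 1)$, and let $E$ be the orthogonal projection onto its range. Since $\Gamma\preceq\operatorname{Cov}(\xi^B)$, we have $\operatorname{tr}E\le d_\theta$. The same inequality bounds $\operatorname{tr}(Z^2)_{ii}$ by a constant of the type allowed for $C_0$.

From $Z=ZE$ and the Cauchy–Schwarz inequality, $(\operatorname{tr}Z_{ii})^2\le\operatorname{tr}(Z^2)_{ii}\operatorname{tr}E_{ii}$. Thus $\sum_i(\operatorname{tr}Z_{ii})^2=O(d_\theta)$.

For a common budget $c$, we have $\bar e_i(S(c\mathbf 1))=d_uc^{-1/2}\operatorname{tr}Z_{ii}$. The root mean square of $J(S(c\mathbf 1))$ is therefore at most $c+O(\sqrt{d_\theta/(mc)})$. Take $c=(d_\theta/m)^{1/3}$, and apply Theorem 4 with equal weights. ∎

### E.5 Limits: Proof of Theorem 5

**The fleet.** Write $d=d_u$. Take $d_x=1$, $A_\star=1/2$, $B_\star=0$, $R=I$ and $Q=3\sqrt3/4$. Then $K=0$, $H=I$ and $W=1$. Let $\xi^A$ be standard Gaussian and independent of $\vartheta\sim\mathcal N(0,I_d)$.

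There are $d$ *sentinels* and $m$ *followers*. For sentinel $a$, the vector $\xi^B$ has $\vartheta_a$ in coordinate $a$ and zeros elsewhere. Every follower has $\xi^B=m^{-1/4}\vartheta^\top$.

Write $\xi^B=\mathcal U\vartheta$, so that $\Gamma=\mathcal U\mathcal U^*$. For a design $S$, we get $\Pi=\mathcal U\Lambda^{-1/2}\mathcal U^*$, where

$$
\Lambda=\mathcal U^*D\,\mathcal U=\operatorname{diag}\big((S_a)_{aa}\big)_{a\le d}+m^{-1/2}\sum_{j\text{ follower}}S_j .
$$

Sentinel $a$ has tracking cost $(\Lambda^{-1/2})_{aa}$, and each follower has tracking cost $m^{-1/2}\operatorname{tr}\Lambda^{-1/2}$.

**The small coalitions limit exploration.** A sentinel alone has optimal cost at most 2. The followers alone can use $S_j=m^{-1/2}I$ and pay $2dm^{-1/2}$ each.

A protocol run by the whole fleet is an oracle policy for it. Pass to a subsequence on which $r\to\bar r$, and apply Theorem 2 with small $\zeta$. By the assumed guarantees, the resulting design costs each sentinel at most $3\chi$. It costs the followers at most $3\chi dm^{-1/2}$ on average.

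Hence $\operatorname{tr}\Lambda\le6\chi d$, and Jensen's inequality gives $\operatorname{tr}\Lambda^{-1/2}\ge d/\sqrt{6\chi}$. Put $\mathsf a=d^{1/p}$ and $\mathsf b=d\,m^{1/p-1/2}$, so that $\theta=\mathsf b/\mathsf a$. Consider the two groups separately and let $\zeta\to0$. This gives

$$
\|\bar r\|_p\ge\max\{\mathsf a,\mathsf b\}/\sqrt{6\chi}.
$$

**The whole fleet can do better.** For any $s>0$, either group alone can make $\Lambda$ arbitrarily close to $sI$. The exploration costs have $p$-norm close to $s\mathsf a$ if the sentinels do it, and close to $s\mathsf b$ if the followers do. Let $\theta_+=\max\{\theta,1/\theta\}$ and $s=\theta_+^{2/3}$. Then

$$
\mathrm{OPT}_p(\mathcal H)\le s\min\{\mathsf a,\mathsf b\}+s^{-1/2}(\mathsf a+\mathsf b)\le3\max\{\mathsf a,\mathsf b\}\,\theta_+^{-1/3}.
$$

The guarantee for the whole fleet forces $(6\chi)^{-1/2}\le3\chi\theta_+^{-1/3}$. Therefore $\chi^3\ge\theta_+^{2/3}/54$, which implies the claim. ∎
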